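# A Quadratic Lower Bound for Exact Glide Reachability over Terrain in the Algebraic Computation Tree Model

Claude

*Autonomous unpublished manuscript*

## Abstract

After an engine failure, a planner must decide whether a landing site can be reached in a glide over the terrain. Segal, Bar-Gill and Shimkin do this with a visibility graph whose nodes are constructed iteratively, because obstacles grow as the aircraft descends. We bound how far exact algebraic methods for this problem can be improved.

On an elevation map of $M\times N$ real samples, with $M\ge9$ and $N$ large, every algebraic computation tree that decides reachability of one site exactly has depth $\Omega(MN^2)$. This holds in still air, with free turns, and with extraction of roots of bounded-degree polynomials. For $n$ samples it gives $\Omega(n^2)$ on strip maps and $\Omega(n^{3/2})$ on square maps.

The bound is unconditional, and already applies to the number of auxiliary real numbers in a bounded-degree certificate of unreachability. In that measure it is tight for strip maps: in still air over a triangulated map, all optimal glides from one start turn at $O(n^2)$ points in total. The bound does not apply to approximate planners.

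## Nomenclature

| Symbol | Meaning |
|---|---|
| ALO | Altitude-loss optimal |
| $P_A,\ P_B$ | Engine failure position and landing site |
| $M,\ N,\ n$ | Numbers of map rows, columns and samples; $n=MN$ |
| $D(p)$ | Allowance: initial altitude minus terrain elevation and clearance at $p$ |
| $J(p)$ | Least altitude loss of a feasible glide to $p$ |
| $m,\ k$ | Number of terrain modules; number of lanes, and of fences, per module |
| $p_{i,j},\ L_{i,j}$ | Position and altitude loss of lane $i$ at fence $j$ |
| $t_i,\ \tau_i$ | Exit parameter of lane $i$ and its threshold |

## I. Introduction

A gliding aircraft that flies around one ridge arrives lower at the next, which therefore becomes a wider obstacle. Segal, Bar-Gill and Shimkin [1] handle this by recomputing the obstacles at each node of a visibility graph. Each new turning point is derived from the position and altitude of the previous one. They prove that their graph is finite on a discrete map, and seek to keep it small enough for real-time use.

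Among fixed polygonal obstacles with $n$ vertices, a shortest path can be found in $O(n\log n)$ time [4]. One may therefore hope that a better search would solve the glide problem exactly in near-linear time. We show that no algebraic algorithm does so. The cause is the dependence of each turning point on its predecessor.

### A. Literature Review

The free-space ALO glide in constant wind is a straight segment [2], and [1] builds on this fact to treat terrain. Piccioli [3] approximates the reachable region by front propagation in $O(n\log n)$ time. Shortest paths among growing discs, a related problem, are studied in [5]. We know of no earlier lower bound for glide reachability in the model of [1].

Known hardness results for other planning problems include NP-hardness of three-dimensional shortest paths [7] and 3SUM-hardness of moving a rod in the plane [8]. Both use successive barriers with narrow openings, as we do. Both yield running-time bounds only under complexity hypotheses. Algebraic arguments have also shown that some geometric optimization problems cannot be solved by radicals [9], [10]. In our examples square roots suffice, and the issue is how many operations are needed.

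The principle that algebraic degree bounds computational cost from below is due to Strassen [11]. See Ben-Or [12] and Lickteig [13] for real decision problems. We apply it through the quantifier elimination bound of [14]. Our upper bound on turning points follows the planarity argument of Mitchell, Mount and Papadimitriou for paths on polyhedral surfaces [6].

### B. Main Contribution and Paper Outline

The contributions are as follows. All concern still air and free turns.

1. We construct a map with $O(k)$ samples on which $k$ competing glides each turn at the same $k$ ridges. Their reachability thresholds generate a field extension of degree $2^{k^2}$.
2. We deduce the $\Omega(MN^2)$ bound for certificates of unreachability and for exact algebraic algorithms (Theorems 2 and 3).
3. We prove that ALO glides over a triangulated map have $O(n^2)$ turning points in total. This gives certificates of size $O(n^2)$ for unreachability, compared with $O(n)$ for reachability (Theorems 4 and 5).

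Section II defines the problem and states the lower bounds. Section III proves them, Section IV proves the upper bounds, and Section V concludes.

## II. Model and Problem Statement

### A. Terrain and Feasible Glides

We use the model of [1] with zero wind, so our lower bounds also hold when the wind is part of the input. At best glide speed, altitude loss is proportional to distance. Other speeds only lower the aircraft along the same ground track. We choose units so that the grid spacing is 1 and loss equals distance.

The map is a rectangle with $M$ rows and $N$ columns of grid points. Each cell is split by a diagonal, chosen arbitrarily but independently of the elevations. The allowance $D$ is given at the grid points and is affine on each triangle. The points $P_A$ and $P_B$ are the lower left and lower right corners.

**Definition 1 (Feasible glide).** A rectifiable path in the map starting at $P_A$ is *feasible* if, at each of its points $p$, the length travelled so far is at most $D(p)$. A point is *reachable* if a feasible path ends there. We write $\mathcal U_{M,N}\subset\mathbb R^n$ for the set of allowance arrays for which $P_B$ is unreachable.

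Contact with the clearance surface is permitted, as in the free space of [1, Definition 1]. Any planner that returns a feasible glide whenever one exists, and otherwise reports failure, decides membership in $\mathcal U_{M,N}$.

### B. Algorithms and Certificates

An *algebraic computation tree* operates on the inputs, arbitrary real constants, and previously computed values. Each node performs one of $+,-,\times,\div$, branches on a sign, or extracts a specified real root of a polynomial of bounded degree with previously computed coefficients. This includes square roots and the sextic speed-to-fly equation of [2]. For each map size, a real RAM program without rounding unfolds into such a tree, whose depth is at most its worst-case running time.

**Definition 2 (Certificates).** A set $\mathcal S\subset\mathbb R^n$ has *certificates of size $r$ and degree $d$* if

$$\mathcal S=\{D:\ \exists z\in\mathbb R^r\ \ \Phi(D,z)\},$$

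where $\Phi$ is a finite Boolean combination of sign conditions on real polynomials of degree at most $d$. The number of polynomials is unrestricted.

We use the following published result.

**Theorem 1 (from [14, Theorem 14.16]).** *There is an absolute constant $C$ with the following property. Let $\Phi(v,z)$ be a finite Boolean combination of sign conditions on polynomials of degree at most $d$, where $d\ge2$, with coefficients in a field $K\subset\mathbb R$. Then $\exists z\in\mathbb R^r\,\Phi(v,z)$ is equivalent to a quantifier-free formula whose polynomials have coefficients in $K$ and degree at most $d^{Cr}$.*

Our main results are the next two theorems.

**Theorem 2.** *For every $d\ge2$ there are $c>0$ and $N_0$ such that, for $M\ge9$ and $N\ge N_0$, certificates of degree $d$ for $\mathcal U_{M,N}$ have size at least $cMN^2$.*

**Theorem 3.** *For $M\ge9$ and sufficiently large $N$, every algebraic computation tree deciding $\mathcal U_{M,N}$ has depth $\Omega(MN^2)$. The constants depend only on the degree bound for root extraction.*

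The proofs of both theorems also apply verbatim to bilinear interpolation of the map.

## III. Lower Bound Concept and Construction

We send $k$ nearly parallel glides, called *lanes*, along a narrow corridor. Every lane grazes the same $k$ ridges, called *fences*, and turns slightly left at each. A fence takes only a constant number of samples to describe, but it contributes a different square root to every lane. The site is reachable exactly when some lane clears its exit.

### A. The Terrain Module

Fix $k\ge2$. A module occupies $[0,28k]\times[-3,5]$. Its *barriers* are:

- the horizontal lines $y=-3,0,3,5$;
- the left side $x=0$ and the end wall $\{28k\}\times[0,3]$;
- the cross walls $\{4i\}\times[-3,0]$ for $0<i<k$, and the solid block $[4k,28k]\times[-3,0]$;
- the fences $\{X_j\}\times[0,3]$, where $X_j=12k+2j$ and $1\le j\le k$.

```
y= 5  ##########################################
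      #               exit channel                --> P_B
y= 3  ##############################=e0=#=e1=###
      #                 |   |                  #
      #    corridor     :   :  fences          #
      #                 |   |                  #
y= 0  ###=S0=###=S1=############################
      A0      A1      ##########################
y=-3  ##########################################
```
*Fig. 1. A module with $k=2$, not to scale.*

Let $\tan\theta=1/(8k)$ and $u=(\cos\theta,\sin\theta)$, and put

$$\Lambda(p)=\langle p,u\rangle+\tfrac34 .$$

For $0\le i<k$ let $A_i=(4i,-2)$. Choose $S_i=(4i+\xi_i,0)$, with $2<\xi_i<3$, so that

$$4i+|S_i-A_i|=\Lambda(S_i). \tag{1}$$

To see that this is possible, write the difference of the two sides as

$$\sqrt{4+\xi^2}-\xi-\tfrac34+(4i+\xi)(1-\cos\theta).$$

The last term lies in $[0,1/(32k)]$, so the difference is positive at $\xi=2$ and negative at $\xi=3$. Let $w_i$ be the unit vector from $A_i$ towards $S_i$.

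Grid points off the barriers are *free* and have a large allowance $H$. Grid points on the barriers are *closed* and have allowance $-1$, except for the following *gates*.

| Gate points | Allowance |
|---|---|
| $A_i$ | $4i$ |
| Endpoints $p$ of $[4i+2,4i+3]\times\{0\}$ | $4i+\langle p-A_i,w_i\rangle$ |
| $(X_j,y)$ for $y=1,2$ | $a_j+b_jy$ |
| Endpoints $p$ of $e_i=[24k+4i+2,\,24k+4i+3]\times\{3\}$ | $\langle p,u'\rangle+t_i$ |

The numbers $t_i\ge0$ remain variable. We next choose the fence parameters $a_j,b_j$ and the unit vector $u'=(\cos\theta',\sin\theta')$.

### B. The Lanes

The ray from $S_i$ in direction $u$ is given by $x=4i+\xi_i+8ky$. It satisfies $1<y<2$ for $12k\le x\le16k$, and it meets $y=3$ in the interior of $e_i$. By compactness there is $\eta>0$ such that, for every $i$,

$$|q-S_i|-\langle q-S_i,u\rangle>\eta\qquad\text{for all }q\in\big([0,28k]\times\{3\}\big)\setminus e_i . \tag{2}$$

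Call a polygonal line from $S_i$ to $y=3$ *admissible* if all its headings, measured from the $x$-axis, lie in $[\theta,\theta']$. Its loss at a point is $\Lambda(S_i)$ plus the length travelled.

As $\theta'\downarrow\theta$, admissible lines converge uniformly to the rays, and their losses converge to $\Lambda$. Fix $\theta'>\theta$ so close to $\theta$ that the following hold.

- **(A1)** An admissible line from $S_i$ satisfies $1<y<2$ for $12k\le x\le16k$ and ends in the interior of $e_i$. Lines from different $S_i$ are disjoint.
- **(A2)** If an admissible line has loss $\ell$ at $p$, then $\tau=\ell-\langle p,u'\rangle$ is positive, and $\langle q,u'\rangle+\tau\le\Lambda(q)+\eta$ for every $q$ in the module.

**Proposition 1.** *There is a nonempty open set $\mathcal O$ of positive parameters $(a_j,b_j)_{j=1}^k$ with the following property. For each $i$ there are points $p_{i,0}=S_i$ and $p_{i,j}=(X_j,y_{i,j})$ such that, with $L_{i,0}=\Lambda(S_i)$,*

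$$L_{i,j}:=L_{i,j-1}+|p_{i,j}-p_{i,j-1}|=a_j+b_jy_{i,j}. \tag{3}$$

*The headings $\psi_{i,j}$ of the segments $p_{i,j-1}p_{i,j}$ satisfy*

$$\theta<\psi_{i,1}<\dots<\psi_{i,k}<\theta',\qquad b_j<\sin\psi_{i,j}. \tag{4}$$

*Proof.* A segment of heading $\psi$ that advances by $h$ in $x$ increases the loss minus $\Lambda$ by $hf(\psi)$, where

$$f(\psi)=\frac{1-\cos(\psi-\theta)}{\cos\psi}.$$

The function $f$ is strictly increasing on $[\theta,\pi/2)$, and $f(\theta)=0$.

Choose $\theta<\psi_2<\dots<\psi_k<\theta'$. Take $\alpha_1>0$ so small that, for every $i$, the solution of $(X_1-4i-\xi_i)f(\psi)=\alpha_1$ in $(\theta,\pi/2)$ is less than $\psi_2$. Put $\alpha_j=\alpha_{j-1}+2f(\psi_j)$ for $j\ge2$, and define the fences by

$$a_j+b_jy=\Lambda(X_j,y)+\alpha_j .$$

Then $b_j=\sin\theta$, and these headings give (3) and (4).

The derivative with respect to $y_{i,j}$ of the difference of the two sides of (3) is $\sin\psi_{i,j}-b_j>0$. By the implicit function theorem, the points depend continuously on the parameters nearby. The strict inequalities (4) therefore persist on an open set. ∎

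*Lane $i$* follows these points and then continues in direction $u'$ to $e_i$. It is admissible. Its *threshold* is

$$\tau_i=L_{i,k}-\langle p_{i,k},u'\rangle>0. \tag{5}$$

The lane reaches $e_i$ at a point $q$ with loss $\langle q,u'\rangle+\tau_i$. It thus clears its exit exactly when $t_i\ge\tau_i$.

### C. The Complete Map and Its Reachability

Put $m=\lfloor(M-1)/8\rfloor$ and $k=\lfloor(N-3)/28\rfloor$, and take the map to be $[-1,N-2]\times[-3,M-4]$. For $0\le\rho<m$, place a module translated by $(0,8\rho)$. Each module has its own fence parameters in $\mathcal O$ and its own exit parameters.

The entrance of module $\rho$ is $O_\rho=(0,8\rho-2)$. Add $c_\rho=|O_\rho-P_A|$ to all gate allowances of that module. Points above the modules with $0\le x\le28k$ are closed and count as barrier points. Points with $x=-1$ or $x>28k$ are free.

Write $t,\tau\in\mathbb R^{mk}$ for the vectors of all exit parameters and all thresholds.

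**Proposition 2.** *For any fence parameters in $\mathcal O$, there is an integer $H$ such that, for all $t\ge0$, the site $P_B$ is unreachable if and only if $t<\tau$ in every coordinate.*

*Proof.* **Unreachability.** Suppose that $t<\tau$ and that a feasible path reaches $P_B$. We follow it through the barriers.

*Entrance.* Consider its last point $p$ on $x=0$. The loss there is at least $|p-P_A|$. At distance $s\in(0,1]$ from $O_\rho$ along this line, the allowance is

$$c_\rho-s(c_\rho+1)<c_\rho-s\le|p-P_A|.$$

Farther from the entrances it is $-1$. Hence $p=O_\rho$ for some $\rho$, and the loss there is $c_\rho$.

From now on use the coordinates of this module, and subtract $c_\rho$ from all losses and allowances. Closed points then have allowance at most $-1$. The path can leave the module only through the right end of the channel $3<y<5$. It must therefore meet $y=0$ and then $y=3$.

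*Source.* Let $q_0$ be its first point on $y=0$, with loss $\ell_0$. Because of the solid block, the abscissa of $q_0$ lies in $[4i,4i+4)$ for some $0\le i<k$. The path has already met the wall $x=4i$, with loss at least $4i$. This is possible only at $A_i$. Consequently

$$\ell_0\ge4i+|q_0-A_i|\ge4i+\langle q_0-A_i,w_i\rangle\ge D(q_0).$$

The last inequality holds at the five grid points of $[4i,4i+4]\times\{0\}$, and hence between them. Feasibility forces equality throughout. Thus $q_0=S_i$, and $\ell_0=L_{i,0}$ by (1).

*Exit.* Let $q$ be the first point on $y=3$, with loss $\ell$. By (A2), $D\le\Lambda+\eta$ along that line. Therefore

$$\Lambda(S_i)+|q-S_i|\le\ell\le\Lambda(q)+\eta .$$

By (2), $q\in e_i$.

*Fences.* Between $q_0$ and $q$ the path crosses every fence. Let $q_j$ be its first point on fence $j$, with loss $\ell_j$. On the whole fence, $D(X_j,y)\le a_j+b_jy$.

Drop the lane index $i$, and put $\psi_0=\theta$. We claim that

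$$\ell_j-L_j\ge\langle q_j-p_j,v\rangle\quad\text{for every unit vector }v\text{ with heading in }[\psi_j,\theta']. \tag{6}$$

For $j=0$ both sides vanish. For $j\ge1$, let $v_j$ be the unit vector of heading $\psi_j$. Induction and (4) give

$$\ell_j\ge\ell_{j-1}+\langle q_j-q_{j-1},v_j\rangle\ge L_{j-1}+\langle q_j-p_{j-1},v_j\rangle=L_j+\langle q_j-p_j,v_j\rangle .$$

Write $q_j-p_j=(0,\delta)$. Together with feasibility at the fence, this yields

$$\delta\sin\psi_j\le\ell_j-L_j\le b_j\delta .$$

Since $b_j<\sin\psi_j$, we have $\delta\le0$. Thus $\delta\sin\psi_j\ge\delta\sin\psi$ for all $\psi\in[\psi_j,\theta']$, which proves (6).

Taking $j=k$ and $v=u'$, we obtain

$$\ell\ge\ell_k+\langle q-q_k,u'\rangle\ge\tau_i+\langle q,u'\rangle>D(q).$$

This contradicts feasibility.

**Reachability.** Raising an allowance preserves feasibility. It therefore suffices to treat the $mk$ cases in which one exit parameter equals its threshold and all others are zero.

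For lane $i$ of module $\rho$, use the following route. Fly straight to $O_\rho$, along the module's line $y=-2$ to $A_i$, and then straight to $S_i$. Follow the lane to $e_i$ and move to the line $y=4$. Follow that line out of the module, and continue along free grid lines to $P_B$. The route meets the barriers only at gates, transversally, and its loss at each crossing equals the allowance.

Write $D=D^0+H\varphi$, where $\varphi$ interpolates the indicator of the free grid points and $D^0$ does not depend on $H$. By $2<\xi_i<3$ and (A1), every point of the route lies in one of the following:

- a grid edge with free endpoints;
- a cell with four free corners;
- a cell whose non-free corners are exactly the endpoints of one side, which lies in a barrier.

In the first two cases $\varphi=1$. In the third, $\varphi$ is the distance to that side. So along the route, $\varphi$ is at least a positive constant times the route distance to the nearest gate crossing.

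The loss minus $D^0$ is Lipschitz along the route and vanishes at those crossings. Hence the route is feasible for all large $H$. One integer $H$ serves all $mk$ cases. ∎

### D. The Algebraic Degree of the Thresholds

We return to a single module.

**Proposition 3.** *Let $F\subset\mathbb R$ be a field containing the coordinates of $u$, $u'$ and all $S_i$. If the parameters $(a,b)\in\mathcal O$ are algebraically independent over $F$, then*

$$[F(a,b,\tau_0,\dots,\tau_{k-1}):F(a,b)]=2^{k^2}.$$

*Proof.* Put $y_{i,0}=0$, and define

$$K_j=F(a_1,b_1,\dots,a_j,b_j),\qquad E_j=K_j(y_{0,j},\dots,y_{k-1,j}).$$

We prove by induction that $[E_j:K_j]=2^{kj}$. The case $j=0$ is immediate.

Suppose the claim holds for $j-1$. Then $a_j,b_j$ are algebraically independent over $E_{j-1}$. Hence $E'=E_{j-1}(a_j,b_j)$ has degree $2^{k(j-1)}$ over $K_j$.

*Each lane adds an independent square root.* Let $h_i>0$ be the advance in $x$ from $p_{i,j-1}$ to $p_{i,j}$. Put

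$$z_i=y_{i,j}-y_{i,j-1},\qquad g_i=a_j+b_jy_{i,j-1}-L_{i,j-1}.$$

Squaring (3) gives

$$(1-b_j^2)z_i^2-2b_jg_iz_i+h_i^2-g_i^2=0 .$$

Thus adjoining $y_{i,j}$ to $E'$ amounts to adjoining the square root of

$$R_i=g_i^2-(1-b_j^2)h_i^2 .$$

As a polynomial in $a_j$ over $E_{j-1}(b_j)$, $R_i$ has the roots

$$L_{i,j-1}-b_jy_{i,j-1}\pm h_i\sqrt{1-b_j^2}.$$

The elements $1$, $b_j$ and $\sqrt{1-b_j^2}$ are linearly independent over $E_{j-1}$. The pairs $(y_{i,j-1},h_i)$ are distinct, because the lanes are disjoint. So all $2k$ roots are distinct.

It follows that no nonempty product of distinct $R_i$ is a square in $E'$. Adjoining all the $y_{i,j}$ to $E'$ therefore gives an extension of degree $2^k$.

*The earlier coordinates can be recovered.* To identify this extension with $E_j$, we show that $y_{i,j-1}\in K_j(y_{i,j})$. For $j=1$ this is trivial.

For $j\ge2$, write $(y,L)=(y_{i,j-1},L_{i,j-1})$. Let $(y',L')$ be its image under an automorphism of the algebraic closure of $K_j$ that fixes $K_j(y_{i,j})$. By (3), the point $(Y,Z)=(y_{i,j},L_{i,j})$ lies on both hyperbolas

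$$(Z-L)^2-(Y-y)^2=4,\qquad (Z-L')^2-(Y-y')^2=4 .$$

Their coefficients are algebraic over $K_{j-1}$. If $y'\ne y$, they are distinct irreducible conics, so their finitely many common points are algebraic over $K_{j-1}$. The relation $a_j+b_jy_{i,j}=L_{i,j}$ would then contradict the independence of $a_j,b_j$. Hence $y'=y$ for every such automorphism, which completes the induction.

Finally, (5) reads

$$\tau_i=a_k+(b_k-\sin\theta')\,y_{i,k}-X_k\cos\theta' ,$$

and $b_k\ne\sin\theta'$. So the thresholds generate $E_k$ over $K_k$. ∎

### E. Proof of the Lower Bounds

*Proof of Theorem 2.* Let $\Phi$ define certificates of size $r$ and degree $d$ for $\mathcal U_{M,N}$. Let $F$ be the countable field generated by the coefficients of $\Phi$, the numbers $c_\rho$, and the coordinates of $u,u',S_i,w_i$.

Choose the fence parameters one module at a time. Take them in $\mathcal O$, algebraically independent over the field generated by $F$ and by the parameters and thresholds of the earlier modules. This is possible because tuples that are algebraically independent over a countable field are dense.

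Let $K$ be generated by $F$ and all fence parameters. Adjoining algebraically independent elements preserves the degree of a finite extension. Applying Proposition 3 to each module in turn therefore gives

$$[K(\tau):K]=2^{mk^2}.$$

There is a vector $\lambda$ of positive integers such that $s^*=\langle\lambda,\tau\rangle$ generates $K(\tau)$ over $K$. Indeed, it suffices for $\lambda$ to avoid the finitely many hyperplanes on which two distinct conjugates of $\tau$ have the same inner product with $\lambda$. Thus $s^*$ has degree $2^{mk^2}$ over $K$.

Take $H$ from Proposition 2. The allowance array $D(t)$ is affine in $t$, with coefficients in $K$. By that proposition, the formula

$$\exists t\in\mathbb R^{mk}\ \exists z\in\mathbb R^r:\quad t\ge0,\quad s=\langle\lambda,t\rangle,\quad\Phi(D(t),z)$$

defines the interval $0\le s<s^*$.

By Theorem 1, this interval has a quantifier-free description by polynomials in $K[s]$ of degree at most $d^{C(r+mk)}$. Some nonzero one must vanish at $s^*$, since otherwise all their signs would be constant near $s^*$. Therefore $2^{mk^2}\le d^{C(r+mk)}$, that is,

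$$r\ge\frac{mk^2}{C\log_2d}-mk .$$

Since $m\ge M/16$ and $k=\lfloor(N-3)/28\rfloor$, the theorem follows. ∎

*Proof of Theorem 3.* Given a tree of depth $r$, introduce one real variable for each level. Each node imposes a condition of bounded degree on the inputs and these variables. For root extraction, this follows by eliminating a bounded number of quantifiers with Theorem 1.

Take the conjunction of the conditions along a branch, and then the disjunction over all branches that report failure. This gives certificates of size $r$ and bounded degree for $\mathcal U_{M,N}$. Now apply Theorem 2. ∎

## IV. Matching Bounds for Turning Points and Certificates

In this section the map is triangulated and its allowances are arbitrary. By compactness, the least loss $J(p)$ is attained at every reachable point $p$. A path attaining it is called ALO. We need three facts.

**(a)** An initial part of a feasible path may be replaced by any feasible path with the same endpoint and no greater loss. In particular, initial parts of ALO paths are ALO.

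**(b)** If a feasible path visits two points of one closed triangle, the part between them may be replaced by a straight segment. Both the loss and $D$ are affine on that segment, so feasibility at its ends suffices. An ALO path therefore meets each triangle in at most one segment or point, and is polygonal.

**(c)** Suppose an ALO path turns at a point $q$ that is not a grid point. By (b), $q$ is interior to a triangulation edge, and the path arrives there transversally. Also $J(q)=D(q)$, since otherwise the corner could be cut.

**Theorem 4.** *The set of turning points of all ALO paths from $P_A$, to all reachable points, has $O(n^2)$ elements.*

*Proof.* Fix an edge $e$ and an adjacent triangle $\Delta$. Let $Q$ be the set of interior points $q$ of $e$ that satisfy $J(q)=D(q)$ and are reached by an ALO path arriving from $\Delta\setminus e$. By (b), such a path meets $e$ only at $q$. By (c), it suffices to prove $|Q|\le2n+4$.

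Suppose otherwise. Order $2n+5$ points of $Q$ along $e$, and keep every other one, obtaining $q_1,\dots,q_{n+3}$. We can choose their ALO paths to form a plane tree. To do so, add the paths one at a time, and use (a) to reroute each along the existing tree up to its last point of contact.

Each *gap* $[q_i,q_{i+1}]$ forms a simple polygon $\Pi_i$ with two tree paths that leave a common branching point. Consider the plane graph formed by the tree and all the gaps. All paths arrive from $\Delta$, so the far sides of the gaps lie on a single face.

The edges dual to the gaps form a spanning tree of the dual graph, and this tree is a star centered at that face. Hence the boundary of $\Pi_i$ separates the face on the near side of its gap from all other faces. At most one of these near faces is unbounded. Thus at least $n+1$ of the polygons have pairwise disjoint interiors, and one of them, $\Pi$, has no grid point in its interior.

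Let $\pi,\pi'$ be its two boundary paths, starting at their branching point $o$. The edge $e$ does not enter the interior of $\Pi$, because it meets the boundary only in the gap and its endpoints are grid points. Every other edge avoids the gap and, by (b), meets each of $\pi,\pi'$ in a connected set. So each chord of $\Pi$ cut out by an edge joins $\pi\setminus\{o\}$ to $\pi'\setminus\{o\}$.

These chords do not cross, and so they are linearly ordered. Together with $o$ and the gap, they give points $o=v_0,\dots,v_s$ on $\pi$ and $o=v'_0,\dots,v'_s$ on $\pi'$. The points $v_s,v'_s$ are the ends of the gap. For each $j$, the points $v_{j-1},v_j,v'_{j-1},v'_j$ lie in one triangle.

For $0<\mu<1$, follow an ALO path to $o$ and then visit the points $v_j^\mu=(1-\mu)v_j+\mu v'_j$ in order. By the triangle inequality, the loss at $v_j^\mu$ is at most

$$(1-\mu)J(v_j)+\mu J(v'_j)\le D(v_j^\mu).$$

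The path is therefore feasible. The triangle inequality is strict on the first step, since $v_1-o$ and $v'_1-o$ are nonzero and have different directions.

Thus $J<D$ throughout the open gap. This contradicts the presence there of a discarded point of $Q$. ∎

**Theorem 5.** *The set $\mathcal U_{M,N}$ has certificates of size $O(n^2)$ and of degree bounded by an absolute constant. Its complement has certificates of size $O(n)$ and degree 2.*

*Proof.* By (b), a reachable site has a feasible path of at most $2n$ segments, each inside one triangle. Use their endpoints and lengths as variables, and take a disjunction over the choices of triangles. The length equations and the feasibility conditions at the endpoints have degree at most 2. This proves the second claim.

For the first claim, a certificate is a list of pairs $(p,L)$, each a position and a loss. Say that $(q,\ell)$ is *covered* if, for some listed $(p,L)$, the straight glide from $p$ to $q$ with initial loss $L$ is feasible and $L+|q-p|\le\ell$. We require that:

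1. $(P_A,0)$ is listed.
2. Whenever $(q,\ell)$ is covered and the straight glide from $q$ to $q'$ with initial loss $\ell$ is feasible, the pair $(q',\ell+|q'-q|)$ is covered.
3. No pair $(P_B,\ell)$ is covered.

If such a list exists, then $P_B$ is unreachable. Otherwise, induction along a polygonal ALO path to $P_B$ would contradict condition 3.

Conversely, suppose that $P_B$ is unreachable. List $(P_A,0)$ and the pair $(p,J(p))$ for every turning point $p$, repeating entries to reach a fixed length. Then $(q,\ell)$ is covered exactly when $q$ is reachable and $\ell\ge J(q)$. All three conditions hold, and Theorem 4 bounds the length of the list by $O(n^2)$.

Feasibility of one straight glide is expressed with a bounded number of quantified scalars and polynomials of bounded degree. By Theorem 1 it has a quantifier-free description of bounded degree, and hence so does being covered. Conditions 2 and 3 add only a bounded number of quantifiers, which can be eliminated in the same way. ∎

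This certificate uses three variables per turning point. Theorem 2 therefore also shows that some $M\times N$ maps have $\Omega(MN^2)$ turning points. For any fixed $M\ge9$, both the worst-case number of turning points and the least size of unreachability certificates, for a sufficiently large fixed degree, are $\Theta(n^2)$.

## V. Conclusion

Exact glide reachability needs $\Omega(n^2)$ algebraic operations on strip maps and $\Omega(n^{3/2})$ on square maps, even without wind or turn losses. No choice of search heuristic, pruning rule or data structure avoids these bounds within the algebraic model. On strip maps, showing that a site is reachable takes only linearly many auxiliary numbers, while showing that it is not can take quadratically many.

The hard maps have steep slopes and generic real elevations. The lower bounds say nothing about bit complexity, machines with rounding, or planners that accept an error margin. In particular, they do not apply to the conservative safe-squares discretization of [1] or to the numerical scheme of [3].

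Two gaps remain. Our matching upper bound concerns turning points and certificates, and we have not given an algorithm with near-quadratic running time. For square maps, the worst-case number of turning points lies between $\Omega(n^{3/2})$ and $O(n^2)$.
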